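\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\KK}{\mathbb K}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Wcal}{\mathcal W}
\DeclareMathOperator{\re}{Re}

\title[Coarse Quantization on Twisted Frames]{Near-Entropic Coarse Quantization on Twisted Unitarily Generated Frames with the Canonical Dual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On unitarily generated frames, decimation and beta encoding give exponential error decay with respect to the bit-rate, but both give up the canonical dual. We exhibit explicit unitarily generated frames, including unit-norm tight ones, for which the canonical dual comes arbitrarily close to the optimal exponent. They arise from a generator with integer eigenvalues by shifting its spectrum by a constant matched to the alphabet, and following the orbit with a fixed step that satisfies simple arithmetic conditions. Take $2L$ levels per real coordinate, one-bit quantization included. If the gap of the alphabet is large enough in terms of $\varepsilon$ and the frame size $m$ is large, then every signal in the unit ball of $\CC^k$ can be quantized with error at most $(2L)^{-(1-\varepsilon)m/k}$, whereas no scheme does better than $(2L)^{-m/k}$. A non-causal randomized encoder finds the quantized samples in expected time polynomial in $m$. The proof rests on a local limit theorem whose exponentially small scale has the optimal exponent.
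\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Analog-to-digital (A/D) conversion replaces the samples $y_j$ of a signal by elements $q_j$ of a finite alphabet. Two families of schemes are classical.
\begin{itemize}
\item Pulse Code Modulation (PCM): few samples are taken, and each is stored as a long binary word. The error decays exponentially in the number of bits. The bits have very unequal weights, so a single corrupted bit can ruin the reconstruction.
\item $\Sigma\Delta$ Quantization: many samples are taken, and each is stored with as little as one bit. In the $r$-th order scheme $y-q=\Delta^ru$, where $\Delta$ is the backward difference and $u$ is bounded. The bits have equal weights, but for fixed $r$ the error decays only polynomially \cite{DD}.
\end{itemize}

In finite dimensions the benchmark is easy to state. If $\mathscr R$ bits encode the unit ball of $\CC^k$ with worst-case error $\mathscr E$, then a comparison of volumes gives the \emph{entropy bound}
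\begin{equation}\label{entropy}
\mathscr E\ge 2^{-\mathscr R/(2k)}.
\end{equation}
PCM on an orthonormal basis attains this exponent.

\subsection{Motivation}
One would like a coarse, redundant representation to be as accurate as PCM. Decimation approaches this goal by compressing a $\Sigma\Delta$ stream after it has been produced \cite{Can,DS}. Lin \cite{Lin1,Lin2} carried decimation over to unitarily generated frames. For $r$-th order quantization, his adapted decimation gives an error of order $2^{-\mathscr R/(2\eta)}$, where $\eta\ge3rk$. The error is still polynomial in the number of samples. The beta duals of Chou and G\"unt\"urk \cite{CG1,CG2} are exponentially accurate in the number of samples, with the exponent in \eqref{entropy}.

In both methods the stored bits again have geometrically decreasing weights. The original formulation of frame quantization \cite{BPY} reconstructs with the canonical dual, which for a unit-norm tight frame $\{\phi_j\}$ of $m$ vectors means
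\begin{equation}\label{canonical}
\tilde x=\frac km\sum_jq_j\phi_j .
\end{equation}
Determining the best accuracy of a prescribed reconstruction formula, and reaching it by an algorithm, is called the \emph{synthesis problem}. It is described in \cite{CG1} as generally open. We ask whether a unitarily generated frame can reach the exponent of PCM through \eqref{canonical}, with one-bit samples and no post-processing.

\subsection{Results and Outline}
The answer is positive up to an arbitrarily small loss in the exponent. Take a unitarily generated frame of $\eta$ vectors whose generator has integer eigenvalues. Run through it $\rho$ times while turning the phase steadily, by the angle $\arccos(-1/4)$ per run. The result is again unitarily generated, has $m=\rho\eta$ vectors, and is tight if the original frame is. Theorem \ref{main} shows that one bit per real coordinate and the canonical dual then give
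\[
\mathscr E\le2^{-(1-\varepsilon)\mathscr R/(2k)}
\]
for every signal in the unit ball, provided that the quantization level exceeds $1/\varepsilon$ and $\rho$ is large. Larger alphabets are handled with other angles, under an arithmetic condition on $\eta$. The encoder runs in expected polynomial time, but it needs the whole signal at once.

The theorem follows from a local limit theorem, Theorem \ref{llt}. In the simplest case, this says that the $2^\rho$ sums $\sum_{t<\rho}\pm w^t$, with $w=(-1+\sqrt{-15})/4$, follow the Gaussian law even on discs of radius about $2^{-(1-\varepsilon)\rho/2}$.

Section \ref{prelim} contains preliminaries, prior works and notation. The results and their limitations are stated in Section \ref{contri}. They are proved in Section \ref{proof}, which opens with a roadmap.

\section{Preliminaries on Finite Frame Quantization}\label{prelim}

\subsection{Frames and Mid-Rise Uniform Quantizers}
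A finite frame for $\CC^k$ is a spanning family $\{\phi_j\}_{j=0}^{m-1}$. Its analysis operator $\Phi\in\CC^{m\times k}$ has rows $\phi_j^\ast$. A dual is a matrix $F$ with $F\Phi=I_k$, and the \emph{canonical dual} is $\Phi^\dagger=(\Phi^\ast\Phi)^{-1}\Phi^\ast$.

We use the alphabet of length $2L$ and gap $\delta$,
\[
\mathscr A=\mathscr A_0+\imath\mathscr A_0,\qquad \mathscr A_0=\{(2j+1)\delta/2:\,-L\le j\le L-1\}.
\]
The case $L=1$ is one-bit quantization. A vector $q\in\mathscr A^m$ occupies $\mathscr R=2m\log_2(2L)$ bits. The best worst-case error with the dual $F$ is
\[
\mathscr E(F)=\sup_{\|x\|_2\le1}\ \min_{q\in\mathscr A^m}\|x-Fq\|_2 .
\]
This is the synthesis distortion of \cite{CG1}.

\subsection{Unitarily Generated Frames}
Let $\Omega\in\CC^{k\times k}$ be Hermitian and let $\phi_0$ be a unit vector. A \emph{unitarily generated frame} (UGF) consists of the values of $e^{2\pi\imath\Omega t}\phi_0$ at equally spaced times $t$. It is therefore a finite piece $\{U^j\phi_0\}$ of the orbit of one unitary matrix. Such frames include the harmonic frames, and they model dynamical sampling with one sensor \cite{Lin2}.

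\subsection{Perspective and Prior Works}

\subsubsection{Bandlimited Functions}
Representations in which all bits have equal weight were called democratic by Calderbank and Daubechies \cite{CD}. G\"unt\"urk \cite{Gun} obtained exponential accuracy for one-bit $\Sigma\Delta$ quantization by letting the order grow. The exponent was raised in \cite{DGK} to about $0.102$ times the entropic one.

\subsubsection{The Canonical Dual}
First and second order $\Sigma\Delta$ quantization give errors of order $m^{-1}$ and, in favorable cases, $m^{-2}$ \cite{BPY,BPY2}. Higher orders are obstructed by boundary terms \cite{LPY}. Frame paths that vanish smoothly at their endpoints allow every polynomial order \cite{BPA}, and Sobolev self-dual frames allow root-exponential decay \cite{KSW}. For independent random weights, exponential accuracy is known from the random subset sum problem \cite{Lue}. That argument is not constructive, and it relies on an independence which a single orbit lacks.

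\subsubsection{Decimation and Beta Duals}
These methods reconstruct with a $V$-dual $(V\Phi)^\dagger V$. The matrix $V$ is random in \cite{IS} and is a deterministic decimation operator in \cite{Lin1,Lin2}. For beta duals its rows are geometric sequences. In \cite{CG2}, beta duals are shown to have entropic performance for several classical deterministic frames.

\subsubsection{Local Limit Theorems}
Drogin and Hern\'andez \cite{DH} studied the random sums $\sum_{t<\rho}\pm w^t$ with $|w|=1$. Whenever $\re w\in\QQ\setminus\frac12\ZZ$, they proved a local limit theorem down to the scale $\exp(-\kappa\sqrt\rho/\log\rho)$. They left open whether an exponentially small scale can be reached.

\subsubsection{Origins of the Method}
Our digit expansion is a relative of the rational base number systems of \cite{AFS}, and its carry map is a discretized rotation as in \cite{BV}. The plan of removing blocks of digits by the Cauchy--Schwarz inequality until a Gowers norm \cite{Gow} remains is due to Spiegelhofer \cite{Spi}, who used it for the Thue--Morse sequence, building on Konieczny \cite{Kon}. There a carry dies out quickly. Here it wanders through a planar lattice, and a different estimate is needed. For this we use Lindeberg's replacement method, and commutators in the manner of Barrington \cite{Bar}. The use of $p$-adic Diophantine approximation for powers goes back to Mahler \cite{Mah}, and our choice of linear forms on a subspace is in the spirit of \cite{FW}.

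\subsection{Notation}
\begin{itemize}
\item $\{\lambda_s\}_{s=1}^k$, $\{v_s\}_{s=1}^k$: the eigenvalues and orthonormal eigenvectors of $\Omega$.
\item $\alpha_s=\langle\phi_0,v_s\rangle$ and $C_{\phi_0}=\min_s|\alpha_s|^2$.
\item $b$: the number of digits. A \emph{digit} is an element of $\{0,\dots,b-1\}$.
\item $I=[t_0,t_1)$: an interval of integers, of length $|I|=t_1-t_0$.
\item $e(w)=\sum_{t\in I}e_tw^t$ for $e\in\ZZ^I$.
\item $\det\Lambda$: the covolume of a lattice $\Lambda$.
\item $|\cdot|$: the Euclidean norm. $\|\cdot\|$: the $\ell^2$ norm or the $\ell^2$ operator norm.
\item $C$, $\kappa$: large and small positive constants. They may depend on the fixed parameters, but not on $\rho$, on the intervals or on the signal.
\end{itemize}

\section{Contributions}\label{contri}

\subsection{Past Result: Adapted Decimation}
We recall Lin's theorem for comparison. It is not used in the proofs.

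\begin{theorem}[\cite{Lin2}]\label{lin}
Let $\phi_j=e^{2\pi\imath\Omega j/m}\phi_0$ with $m=\rho\eta$, $\eta\ge3rk$ and $C_{\phi_0}>0$. Suppose that the $\lambda_s$ are nonzero integers in $[-\eta/2,\eta/2]$, distinct modulo $\eta$. Then stable $r$-th order $\Sigma\Delta$ quantization, followed by the adapted decimation operator $A_r$ and the dual $(A_r\Phi)^\dagger A_r$, has error $O(\rho^{-r})$. In terms of the number $\mathscr R$ of bits needed to store $A_rq$, the error is $O(2^{-\mathscr R/(2\eta)})$.
\end{theorem}

\subsection{Main Result: Twisted Frames}

\begin{definition}[Twisted UGF]
Let $L,\eta,\rho\in\NN$. Fix an integer $c$ coprime to $2L$ with $|c|<4L$, for instance $c=1$, and a real $\theta$ with $\cos2\pi\theta=-c/(4L)$. The \emph{twisted UGF} is
\[
\phi_j=e^{2\pi\imath(\Omega+\theta I_k)j/\eta}\phi_0,\qquad 0\le j<m=\rho\eta .
\]
\end{definition}

\begin{theorem}\label{main}
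Let $\Phi$ be the analysis operator of a twisted UGF, with all parameters other than $\rho$ fixed. Suppose
\begin{itemize}
\item the $\lambda_s$ are integers, distinct modulo $\eta$,
\item $C_{\phi_0}>0$,
\item $2L$ is not a $p$-th power for any prime $p\mid\eta$ (automatic if $L=1$), and
\item $\varepsilon_0:=\big((L-\frac12)\delta\big)^{-1}<\varepsilon<1$.
\end{itemize}
Then the following statements hold for all sufficiently large $\rho$.
\begin{itemize}
\item[(a)] {\bf Equal weights:} $\Phi$ is a unit-norm frame, and it is tight if all $|\alpha_s|$ are equal. The columns of $\Phi^\dagger$ all have the same norm, which is at most $m^{-1}\sqrt{k/C_{\phi_0}}$.
\item[(b)] {\bf Error estimate:} For every $x\in\CC^k$ with $\|x\|_2\le1$ there is $q\in\mathscr A^m$ with
\[
\|x-\Phi^\dagger q\|_2\le(2L)^{-(1-\varepsilon)m/k}.
\]
\item[(c)] {\bf Efficient encoding:} Given $x$ and the parameters to $O(m)$ binary places, a randomized algorithm finds such a $q$ in expected time polynomial in $m$.
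\item[(d)] {\bf Near-optimal data storage:} With $\mathscr R=2m\log_2(2L)$,
\[
2^{-\mathscr R/(2k)}\le\mathscr E(\Phi^\dagger)\le2^{-(1-\varepsilon)\mathscr R/(2k)}.
\]
\end{itemize}
\end{theorem}

\begin{remark}[On the hypotheses]
The twist cannot be dropped. For $\theta=0$ the vector $\Phi^\dagger q$ depends only on the $\eta$ sums $\sum_tq_{t\eta+a}$, so that $\mathscr E(\Phi^\dagger)\ge(2L\rho)^{-\eta/k}$.

For fixed $\delta$ some loss in the exponent is unavoidable, as it is for bandlimited functions \cite{KW}. Indeed, by Hoeffding's inequality only an exponentially small fraction of $\mathscr A^m$ has $\|\Phi^\dagger q\|_2\ge1/4$.

The matrices $U=e^{2\pi\imath(\Omega+\theta I_k)/\eta}$ allowed in the theorem are dense in the unitary group. To see this, take $\eta$ to be a large prime, and note that the eigenvalues of $U$ can be any $k$ out of $\eta$ equally spaced points of the circle.
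\end{remark}

\begin{remark}[Comparison with Adapted Decimation]
Theorem \ref{main} replaces the exponent $1/(2\eta)$ of Theorem \ref{lin} by $(1-\varepsilon)/(2k)$. The error is exponentially small in the number of samples, and a corrupted sample moves the reconstruction by only $O(1/m)$.

On the other hand, the frames are not the same. Our step is $1/\eta$ rather than $1/m$, and we prove nothing for a general generator. The encoder is a digital algorithm and is not causal, and the degree of its running time grows with $\eta$. The threshold for $\rho$ is ineffective, since it comes from the Subspace Theorem.
\end{remark}

For the local limit theorem, let $b\ge2$ and $c$ be coprime integers with $|c|<2b$, and let $w\in\CC$ satisfy
\begin{equation}\label{minpoly}
bw^2+cw+b=0 .
\end{equation}
Then $|w|=1$, and $\KK_0=\QQ(w)$ is imaginary quadratic. Let $\KK$ be an extension of $\KK_0$ with basis $\beta_1,\dots,\beta_n$, and let $\sigma_1,\dots,\sigma_n$ be its embeddings into $\CC$ over $\KK_0$. Fix $1\le k\le n$. The vectors $\psi_a=(\sigma_s\beta_a)_{s=1}^k$ span $\CC^k$. Put
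\[
X_\rho=\sum_{a=1}^n\sum_{t=0}^{\rho-1}d_{a,t}\,w^t\psi_a ,
\]
where the $d_{a,t}$ are independent uniform digits. Let $G$ be the density of $\sum_aZ_a\psi_a$, where the real and imaginary parts of the $Z_a$ are independent centered Gaussians of variance $(b^2-1)/24$.

\begin{theorem}[Local Limit Theorem]\label{llt}
Fix $0<\varepsilon<1$ and let $\tau=b^{-(1-\varepsilon)n\rho/(2k)}$. As $\rho\to\infty$, uniformly in $x\in\CC^k$,
\[
\PP\big(|X_\rho-x|\le\tau\big)=\frac{\pi^k\tau^{2k}}{k!\,\rho^k}\Big(G\big(x/\sqrt\rho\big)+o(1)\Big).
\]
\end{theorem}

The atoms of $X_\rho$ have mass at least $b^{-n\rho}$, so the statement is false for $\varepsilon=0$. With $b=2$ and $n=k=1$ we obtain the exponentially small scale left open in \cite{DH}, with the optimal exponent, for $\re w\in\{\pm\frac14,\pm\frac34\}$.

\section{Proof of Main Results}\label{proof}

\subsection{Roadmap of the Proof}
For each $a$, the sum $\sum_td_{a,t}w^t$ lies in a planar lattice of covolume about $b^{-\rho}$. The $b^\rho$ possible sums are distinct and of size $O(\rho)$, so they make up at least a fraction $\kappa\rho^{-2}$ of the lattice points in a disc. The task is to show that they do not avoid any tiny ball. We answer three questions.
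\begin{itemize}
\item Which lattice points are digit sums? In Section \ref{digits} this is decided by a product of permutations of a lattice of carries.
\item How far is the law of a block of digits from a smooth model? In Section \ref{uniform} we show that the difference is small in every Gowers norm, and that the savings from consecutive blocks multiply.
\item How finely is the lattice spaced once a few blocks are deleted? Section \ref{spacing} gives a nearly optimal answer.
\end{itemize}
These are combined in Section \ref{lltproof} to prove Theorem \ref{llt}. The encoder is given in Section \ref{encoder}, and Theorem \ref{main} is proved in Section \ref{mainproof}.

\subsection{Digit Expansions and Carries}\label{digits}
For $I=[t_0,t_1)$ with $|I|\ge2$, let $\Lambda_I=\sum_{t\in I}\ZZ w^t$. This is a finitely generated subgroup of $\KK_0$ of rank two, hence a lattice in $\CC$. Let $\mu_I$ be the law of $d(w)$ for independent uniform digits $(d_t)_{t\in I}$.

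The \emph{carry lattice} is $\Gamma=\{bx-b\bar wy:\,x,y\in\ZZ\}$, which we identify with $\ZZ^2$ through $(x,y)$. For $e\in\ZZ$ define a permutation of $\Gamma$ by
\[
\Pi_e(x,y)=\Big(y,\ -x-\Big\lfloor\frac{cy+e}b\Big\rfloor\Big).
\]
Since $-b\bar w=c+bw$, we have for $p=(x,y)$
\begin{equation}\label{step}
\Pi_ep=\bar w\,(p+e-d),\qquad d=(cy+e)\bmod b .
\end{equation}
For $e\in\ZZ^I$, iteration produces digits $d_t$ with
\begin{equation}\label{run}
w^{t_0}p+e(w)=d(w)+w^{t_1}p',\qquad p'=\Pi_{e_{t_1-1}}\cdots\Pi_{e_{t_0}}p .
\end{equation}

\begin{lemma}\label{residues}
\begin{itemize}
\item[(i)] The digit strings give a complete system of representatives $d(w)$ of $\Lambda_I/w^{t_1}\Gamma$, without repetition. Hence $\det\Lambda_I=b^{-|I|}\det\Gamma$.
\item[(ii)] If $(h_t)_{t\in I}$ are independent integers, each uniform modulo $b$, then $h(w)$ is uniform in $\Lambda_I/w^{t_1}\Gamma$.
\item[(iii)] If $I'=[t_1,t_2)$ and $|I'|\ge2$, then $\Lambda_I\cap\Lambda_{I'}=w^{t_1}\Gamma$.
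\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{minpoly}, both $\Gamma$ and $w^2\Gamma$ lie in $\ZZ+\ZZ w$. So $\Lambda_I$ contains $w^{t_0}\Gamma$ and $w^{t_1}\Gamma$.

(i) We may take $I=[0,N)$. By \eqref{run} with $p=0$, every class contains a digit sum. Suppose that $d(w)-d'(w)=w^N(bx-b\bar wy)$. By Gauss's lemma,
\[
\sum_t(d_t-d'_t)Y^t+byY^{N-1}-bxY^N=(bY^2+cY+b)A(Y)
\]
with $A\in\ZZ[Y]$ of degree at most $N-2$. If $A\ne0$, the lowest nonzero coefficient is a multiple of $b$ and equals some $d_t-d'_t$, which is impossible. Thus $A=0$, and then $d=d'$.

(ii) In \eqref{step} the carry depends only on earlier inputs. Hence the digits produced from $h$ are independent and uniform.

(iii) By (i), $\Lambda_I\cap\Lambda_{I'}$ has index $[\Lambda_{I\cup I'}:\Lambda_I]=b^{|I'|}$ in $\Lambda_{I'}$. Its subgroup $w^{t_1}\Gamma$ has the same index.
\end{proof}

To a finitely supported real function $\nu$ on $\Lambda_I$ and an input $e\in\ZZ^I$ we attach the operator on $\ell^2(\Gamma)$ with matrix
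\[
\mathsf K_\nu(e)(p,p')=b^{|I|}\,\nu\big(w^{t_0}p+e(w)-w^{t_1}p'\big).
\]
For adjacent intervals, Lemma \ref{residues}(iii) gives
\begin{equation}\label{mult}
\mathsf K_{\nu_1*\nu_2}(e,e')=\mathsf K_{\nu_1}(e)\,\mathsf K_{\nu_2}(e').
\end{equation}
Let $P_eg=g\circ\Pi_e$. By \eqref{run} and Lemma \ref{residues}(i), $\mathsf K_{\mu_I}(e)=P_{e_{t_0}}\cdots P_{e_{t_1-1}}$, which is unitary.

\subsection{Uniformity Estimate}\label{uniform}
Fix $D\ge2$ and let $V=\{0,1\}^D$. For $h=(h_0,\dots,h_D)$ and $\omega\in V$, write $h^\omega=h_0+\sum_{i\ge1}\omega_ih_i$. A \emph{random input} is the difference of two independent uniform elements of $\{0,\dots,2b-1\}$. It is uniform modulo $b$. Its conditional mean given its residue is $0$, because each of the two terms is independent of that residue.

The \emph{cube operator} of $\nu$ acts on $\ell^2(\Gamma^V)$ and is defined by
\[
\Kcal_\nu=\EE\bigotimes_{\omega\in V}\mathsf K_\nu(h^\omega),
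\]
where the entries of $h_0,\dots,h_D\in\ZZ^I$ are independent random inputs. By \eqref{mult} and independence, $\Kcal_{\nu_1*\nu_2}=\Kcal_{\nu_1}\Kcal_{\nu_2}$. Moreover, $\Kcal_{\mu_I}=T^{|I|}$ for the contraction
\[
T=\EE\bigotimes_{\omega\in V}P_{h^\omega},
\]
in which $h_0,\dots,h_D$ are single random inputs.

\subsubsection{Smoothing by the Carries}
For $g\in\ell^2(\Gamma^V)$, let $\|\partial g\|$ be the maximum of $\|g(\cdot+v)-g\|$ over the standard basis vectors $v$ of $(\ZZ^2)^V$.

\begin{lemma}\label{elliptic}
For all $g$, we have $\|\partial Tg\|^2\le C\big(\|g\|^2-\|T^2g\|^2\big)$.
\end{lemma}

\begin{proof}
Put $\Delta_0=(\|g\|^2-\|T^2g\|^2)^{1/2}$ and $g_1=Tg$. Let $\mathbf\Pi_h$ be the permutation of $\Gamma^V$ that applies $\Pi_{h^\omega}$ in coordinate $\omega$. Then
\[
\EE\|g\circ\mathbf\Pi_h-g_1\|^2+\EE\|g_1\circ\mathbf\Pi_h-Tg_1\|^2=\Delta_0^2 .
\]
Every $h$ with entries in $[-b,b]$ has positive probability. Comparing such an $h$ with $h=0$ gives
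\begin{equation}\label{almost}
\|g_1\circ\chi-g_1\|\le C_\chi\Delta_0
\end{equation}
for $\chi=\mathbf\Pi_0^{-1}\mathbf\Pi_h$ and for $\chi=\mathbf\Pi_h\mathbf\Pi_0^{-1}$. By the triangle inequality, \eqref{almost} holds for each $\chi$ in the group $\mathcal H$ that these permutations generate.

Taking $e=-1$ and $e=b$ shows that the group generated by the maps $\Pi_0^{-1}\Pi_e$ and $\Pi_e\Pi_0^{-1}$, $|e|\le b$, contains the translations of $\ZZ^2$ and the maps
\[
\mathsf A_1(x,y)=(x+1_{b\mid y},\,y),\qquad \mathsf A_2(x,y)=(x,\,y+1_{b\mid x}).
\]
Here we used $\gcd(b,c)=1$. Call this group $H$. Its elements commute with translations by $b\ZZ^2$.

We can choose $h$ so that $h^\omega=e\omega_i$, or so that $h^\omega=e(1-\omega_i)$. Hence $\mathcal H$ contains the permutation that applies a given element of $H$ on a given facet of $V$ and is the identity elsewhere. Now take iterated commutators over the $D$ facets through a vertex $\omega$. It follows that $\mathcal H$ contains the normal subgroup $H_D$ of $H$ generated by all $[\chi_1,[\chi_2,\dots,\chi_D]]$, acting on the coordinate $\omega$ alone.

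We claim that $H_D$ is transitive on $\ZZ^2$. An $H$-invariant partition of $\ZZ^2$ consists of the cosets of a subgroup $\mathcal M$, since $H$ contains the translations. Suppose that $(x,y)\in\mathcal M$ with $b\nmid y$. Then $\mathsf A_1$ fixes this point, so it preserves $\mathcal M$, and $(1,0)=\mathsf A_1(0,0)\in\mathcal M$. Next $\mathsf A_2$ fixes $(1,0)$, so $(0,1)\in\mathcal M$. The case $b\nmid x$ is symmetric. Thus
\begin{equation}\label{dichotomy}
\mathcal M\subset b\ZZ^2\quad\text{or}\quad\mathcal M=\ZZ^2 .
\end{equation}
In particular $H$ acts primitively on $(\ZZ/b\ZZ)^2$, so its image has a maximal subgroup of index $b^2$. Maximal subgroups of a finite nilpotent group have prime index. The image is therefore not nilpotent, and $H_D$ acts nontrivially modulo $b$. Applying \eqref{dichotomy} to the partition into $H_D$-orbits proves the claim.

Consequently, for each basis vector $v$ and each class modulo $b\ZZ^2$, some element of $H_D$ agrees with translation by $v$ on the whole class. Summing the square of \eqref{almost} over the $b^2$ classes finishes the proof.
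\end{proof}

\subsubsection{Replacement by Independent Digits}
For a function $f$ on $\CC$, let
\[
\bar P_ef(z)=\frac1b\sum_{d=0}^{b-1}f\big(\bar w(z+e-d)\big).
\]
This is \eqref{step} with an independent digit. For $W\subset V$, the operator
\[
T_W=\EE\Big[\bigotimes_{\omega\in W}P_{h^\omega}\otimes\bigotimes_{\omega\notin W}\bar P_{h^\omega}\Big]
\]
acts on functions on $\Gamma^W\times\CC^{V\setminus W}$, and $T_V=T$. It is an average of compositions with maps that permute the lattice variables and move the others isometrically. So it is a contraction for the norm
\[
\|f\|_W^2=\sum_{p\in\Gamma^W}\int_{\CC^{V\setminus W}}\sup_{|\zeta|\le1}|f(p,z+\zeta)|^2\,dz .
\]
Replacing the radius $1$ by a constant gives an equivalent norm. Restricting further variables to $\Gamma$ is a bounded operation, and we write $\mathsf R_W$ for restriction to $\Gamma^W\times\CC^{V\setminus W}$.

Fix a smooth radial probability density $\varphi$ supported in the unit disc. For $\ell\ge1$ let $\varphi_\ell=\ell^{-2}\varphi(\cdot/\ell)$, and extend functions from $\Gamma$ to $\CC$ by
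\[
\mathsf E_\ell g(z)=\det\Gamma\sum_{p\in\Gamma}g(p)\varphi_\ell(z-p).
\]
Put $\mathbf E_\ell=\mathsf E_\ell^{\otimes V}$. Schur's test and the pointwise bound $|\nabla^jT_\emptyset f|\le T_\emptyset|\nabla^jf|$ give
\begin{equation}\label{deriv}
\|\nabla^jT_\emptyset^N\mathbf E_\ell g\|_\emptyset\le C\ell^{-j}\|g\|\qquad(0\le j\le3,\ N\ge0).
\end{equation}

\begin{lemma}\label{lindeberg}
$\|T_W^N\mathsf R_W\mathbf E_\ell g-\mathsf R_WT_\emptyset^N\mathbf E_\ell g\|_W\le CN\ell^{-3}\|g\|$.
\end{lemma}

\begin{proof}
Let $f$ be smooth on $\CC^V$ and let $z\in\Gamma^W\times\CC^{V\setminus W}$. Then
\[
T_W\mathsf R_Wf(z)=\EE f\big(\bar w(z+(h^\omega-d^\omega)_\omega)\big),
\]
where $d^\omega$ is given by \eqref{step} for $\omega\in W$ and is an independent uniform digit otherwise.

For $\omega\ne\omega'$ the pair $(h^\omega,h^{\omega'})$ is uniform modulo $b$. So the $d^\omega$ are uniform and pairwise independent. They are uncorrelated with each $h_i$, as they depend on the inputs only through their residues. Hence the first and second moments of the bounded vector $(h^\omega-d^\omega)_\omega$ are the same as for $W=\emptyset$. Taylor's formula gives
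\[
\|T_W\mathsf R_Wf-\mathsf R_WT_\emptyset f\|_W\le C\|\nabla^3f\|_\emptyset .
\]
Apply this to $f=T_\emptyset^j\mathbf E_\ell g$ for $0\le j<N$, use \eqref{deriv}, and telescope.
\end{proof}

\subsubsection{The Smooth Model}
For $I=[t_0,t_1)$ let $\ell=|I|^{2/5}$. Define functions on $\Lambda_I$ by
\[
\bar\mu_I=\det\Lambda_I\cdot(\mu_I*\varphi_\ell)|_{\Lambda_I},\qquad
\mu_I^\circ=\mu_I*\big(\det\Gamma\cdot\varphi_\ell|_{w^{t_1}\Gamma}\big).
\]
We call $\bar\mu_I$ the \emph{model}, and $\nu_I'=\mu_I-\mu_I^\circ$ and $\nu_I''=\mu_I^\circ-\bar\mu_I$ the \emph{residuals}. Thus
\begin{equation}\label{decomp}
\mu_I=\bar\mu_I+\nu_I'+\nu_I''.
\end{equation}
Let $\mathsf M_\ell g=(\mathsf E_\ell g)|_\Gamma$. Since $\varphi$ is radial, the definitions give
\begin{equation}\label{models}
\mathsf K_{\mu_I^\circ}(e)=P_{e_{t_0}}\cdots P_{e_{t_1-1}}\mathsf M_\ell,\qquad
\mathsf K_{\bar\mu_I}(e)g=\big(\bar P_{e_{t_0}}\cdots\bar P_{e_{t_1-1}}\mathsf E_\ell g\big)\big|_\Gamma .
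\end{equation}
So for each term $\nu$ on the right of \eqref{decomp}, we have $\|\mathsf K_\nu(e)\|\le C$ for all $e$, and $\|\Kcal_\nu\|\le C$.

\begin{lemma}\label{residual}
If $\nu$ is $\nu_I'$ or $\nu_I''$, then $\|\Kcal_\nu\|\le C|I|^{-1/20}$.
\end{lemma}

\begin{proof}
Let $N=|I|$. Expanding the tensor product with \eqref{models}, we get
\[
\Kcal_{\nu_I''}=\sum_{W\subset V}(-1)^{|V\setminus W|}\,\mathsf R_VT_W^N\mathsf R_W\mathbf E_\ell .
\]
By Lemma \ref{lindeberg}, each operator in the sum is within $CN^{-1/5}$ of $\mathsf R_VT_\emptyset^N\mathbf E_\ell$. The signs add up to zero, which settles $\nu_I''$.

Next, $\Kcal_{\nu_I'}=T^N\mathsf Z$ with the self-adjoint operator $\mathsf Z=(1-\mathsf M_\ell)^{\otimes V}$. The swap $(x,y)\mapsto(y,x)$ conjugates $\Pi_e$ to $\Pi_e^{-1}$, and hence $T$ to $T^\ast$. It is a linear isometry of $\Gamma\subset\CC$, so it commutes with $\mathsf M_\ell$. Therefore $\|T^N\mathsf Z\|=\|\mathsf ZT^N\|$.

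The kernel of $\mathsf M_\ell$ is nonnegative, has mass $1+O(1/\ell)$, and is supported in the disc of radius $\ell$. So if $\mathsf M_\ell^\omega$ denotes $\mathsf M_\ell$ acting in coordinate $\omega$, then for every $\ell\ge1$
\begin{equation}\label{poincare}
\|g-\mathsf M_\ell^\omega g\|\le C\big(\ell\|\partial g\|+\ell^{-1}\|g\|\big).
\end{equation}

Let $\|g\|=1$. The numbers $\|T^jg\|^2-\|T^{j+2}g\|^2$ are nonnegative and have sum at most $2$. By Lemma \ref{elliptic}, some $g'=T^jg$ with $1\le j\le N$ has $\|\partial g'\|\le CN^{-1/2}$. Put $\ell'=N^{9/20}$. By \eqref{poincare} in each coordinate, $g'$ is within $CN^{-1/20}$ of $\mathsf R_V\mathbf E_{\ell'}g'$. By Lemma \ref{lindeberg} with $W=V$, the function $T^Ng$ is then within $CN^{-1/20}$ of
\[
g''=\mathsf R_VT_\emptyset^{N-j}\mathbf E_{\ell'}g'.
\]
From \eqref{deriv} we have $\|g''\|\le C$ and $\|\partial g''\|\le C/\ell'$. Hence \eqref{poincare} gives $\|\mathsf Zg''\|\le C(\ell/\ell'+1/\ell)\le CN^{-1/20}$.
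\end{proof}

\subsubsection{From Cube Operators to Correlations}
We use the Gowers--Cauchy--Schwarz inequality \cite{Gow} in the following form. Let $Z$ be a finite abelian group and $g$ a real function on $Z$. For $1\le i\le D$, let $g_i:Z^D\to[-1,1]$ be independent of the $i$-th variable. Then $D$ applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{gcs}
\Big|\EE_{y\in Z^D}\,g(y_1+\dots+y_D)\prod_ig_i(y)\Big|^{2^D}\le\EE_{\gamma\in Z^{D+1}}\prod_{\omega\in V}g(\gamma^\omega).
\end{equation}

\begin{proposition}\label{correlation}
Fix $B,M\in\NN$ and $\vartheta>0$. Let $J=[t_0,t_1)\subset[0,\rho)$ be a union of $B$ consecutive intervals, each of length at least $\vartheta\rho$. For each of them choose the model or a residual, with at least $M$ residuals in all. Let $\nu$ be the convolution of the chosen functions, and let $\tilde\nu=b^{|J|}\nu$.

Then $|\tilde\nu|\le C$, and $\tilde\nu$ is supported in $\{|\gamma|\le C\rho\}$. Moreover, there is a nonempty set $Y\subset\Lambda_J$ of points of modulus at most $C$ such that
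\[
\Big|\EE_{y\in Y^D}\,\tilde\nu(\gamma+y_1+\dots+y_D)\prod_{i=1}^Dg_i(y)\Big|\le C\rho^{\,2D-M/(20\cdot2^D)}
\]
for all $\gamma\in\Lambda_J$ and all $g_i:Y^D\to[-1,1]$ with $g_i$ independent of $y_i$.
\end{proposition}

\begin{proof}
The bound on the support is clear. Each value of $\tilde\nu$ is an entry of some $\mathsf K_\nu(e)$, so $|\tilde\nu|\le C$ by \eqref{mult}. By Lemma \ref{residual}, $\|\Kcal_\nu\|\le C\rho^{-M/20}$.

Write $\gamma_i=h_i(w)-w^{t_1}p_i$ and apply Lemma \ref{residues}(ii) to each of the $D+1$ variables. This gives
\[
\Sigma:=\sum_{\gamma\in\Lambda_J^{D+1}}\prod_\omega\tilde\nu(\gamma^\omega)
=b^{(D+1)|J|}\sum_{p\in\Gamma^{D+1}}\Kcal_\nu\big(0,(p^\omega)_\omega\big).
\]
Only terms with all $|p_i|\le C\rho$ are nonzero. Hence $\Sigma\le C(\rho^2b^{|J|})^{D+1}\rho^{-M/20}$.

Let $Y$ consist of the $b^{|J|}$ points of $\Lambda_J$ in the standard fundamental parallelogram of $w^{t_1}\Gamma$. We may assume $|\gamma|\le C\rho$, since otherwise the average vanishes. Let $Q$ be a sufficiently large constant integer multiple of $\rho$. Let $Z=\Lambda_J/Qw^{t_1}\Gamma$, which has $Q^2b^{|J|}$ elements, and let $g$ be the periodization of $\tilde\nu$.

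As $Q$ is large, $g$ agrees with $\tilde\nu$ at all the points $\gamma+y_1+\dots+y_D$. Also, a relation $z_1+z_2=z_3+z_4$ among points of the support holds in $Z$ only if it holds in $\Lambda_J$. Cubes are characterized by such relations on their two-dimensional faces. Therefore the right side of \eqref{gcs} equals $\Sigma/|Z|^{D+1}\le C\rho^{-M/20}$.

Finally, the average over $Y^D$ is $Q^{2D}$ times the average over $Z^D$ with the extra factors $1_Y(y_i)$. Since $D\ge2$, these factors can be absorbed into the $g_i$. Now apply \eqref{gcs} to $g(\gamma+\cdot)$.
\end{proof}

\subsection{Lattice Spacing Estimate}\label{spacing}
The infinite places of $\KK$ correspond to $\sigma_1,\dots,\sigma_n$. We normalize the absolute values as $|\sigma_sx|^2$ at these places and $|x|_{\mathfrak p}=(N\mathfrak p)^{-\operatorname{ord}_{\mathfrak p}x}$ at the primes, so that the product formula holds. The height of a nonzero vector is $\mathrm{Ht}(x)=\prod_v\max_i|x_i|_v$.

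\begin{theorem}[Subspace Theorem of Schmidt and Schlickewei, {\cite[Theorem 2.5]{Bil}}]\label{subspace}
Let $S$ be a finite set of places of $\KK$ containing the infinite ones. For each $v\in S$, let $L_{v,1},\dots,L_{v,N}$ be independent linear forms on $\KK^N$. For every $\kappa>0$, the nonzero vectors $x$ of $S$-integers with
\[
\prod_{v\in S}\prod_{i=1}^N|L_{v,i}(x)|_v\le\mathrm{Ht}(x)^{-\kappa}
\]
lie in finitely many proper subspaces, provided that $N\ge2$.
\end{theorem}

Let $\varepsilon$ and $\tau$ be as in Theorem \ref{llt}. For $\gamma=(\gamma_{a,i})\in\CC^{n\times R}$ put
\[
\Psi\gamma=\sum_{a,i}\gamma_{a,i}\psi_a,\qquad\|\gamma\|_\tau=\max\big(|\gamma|,\ |\Psi\gamma|/\tau\big).
\]

\begin{proposition}\label{basis}
Fix $0<\vartheta<1$, put $\kappa_0=\varepsilon\vartheta/40$, and let $\rho$ be sufficiently large. Let $I_1<\dots<I_R$ be disjoint subintervals of $[0,\rho)$, each of length at least $\vartheta\rho$, with total length at least $(1-\varepsilon/2)\rho$. Then the lattice $\Lcal=\prod_i\Lambda_{I_i}^n$ has a basis of vectors with $\|\gamma\|_\tau\le b^{-\kappa_0\rho}$.
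\end{proposition}

\begin{proof}
By the transference theorem \cite[Chapters V and VIII]{Cas}, a lattice in a normed space of bounded dimension has a basis with norms at most $C/\lambda^\ast$, where $\lambda^\ast$ is the least dual norm of a nonzero vector of the dual lattice. For the pairing $\re\sum y_{a,i}\gamma_{a,i}$, the dual norm of $y$ is $\min_{\xi\in\CC^k}(|y-\Psi^T\xi|+\tau|\xi|)$.

Put $E=b^{2\kappa_0\rho}$, and suppose that the proposition fails for infinitely many $\rho$. As $R\le1/\vartheta$, we may take $R$ to be fixed. For each such large $\rho$ there are $y\ne0$ and $\xi$ with
\[
\re(y_{a,i}w^t)\in\ZZ\ \ (t\in I_i),\qquad
\Big|y_{a,i}-\sum_{s\le k}\xi_s\sigma_s\beta_a\Big|\le E,\qquad|\xi|\le E/\tau .
\]

\emph{Step 1: passage to $\KK$.} Let $t_i^-=\min I_i$ and $t_i^+=\max I_i-1$. For $t_i^-\le t\le t_i^+$, the number $y_{a,i}w^t$ lies in the dual of $\ZZ+\ZZ w$, which is a fixed lattice in $\KK_0$. Let $\{\beta_a^\vee\}$ be the basis dual to $\{\beta_a\}$ under the trace form of $\KK/\KK_0$. For a suitable fixed $g_0\in\NN$, the numbers $x_i=g_0\sum_ay_{a,i}\beta_a^\vee$ then have the property that $x_iw^t$ is an algebraic integer for $t_i^-\le t\le t_i^+$. With $\xi_s=0$ for $s>k$, they also satisfy
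\begin{equation}\label{arch}
\sigma_sx_i=g_0\xi_s+O(E)\qquad(1\le s\le n).
\end{equation}

Let $S^+$ and $S^-$ be the sets of primes with $|w|_{\mathfrak p}>1$ and $|w|_{\mathfrak p}<1$. Let $S$ consist of these and the infinite places. By \eqref{minpoly}, Gauss's lemma and the product formula, $\prod_{S^\pm}|w|_{\mathfrak p}=b^{\pm n}$. So the $x_i$ are $S$-integers, the vector $x=(x_i)\ne0$ has $\mathrm{Ht}(x)\le b^{C\rho}$, and
\begin{equation}\label{finite}
\prod_{\mathfrak p\in S^+}|x_i|_{\mathfrak p}\le b^{-nt_i^+},\qquad\prod_{\mathfrak p\in S^-}|x_i|_{\mathfrak p}\le b^{nt_i^-}.
\end{equation}
For a nonzero $x_i$, the product formula now gives $\max_s|\sigma_sx_i|\ge b^{\vartheta\rho/2-1}$. By \eqref{arch}, $|\xi|/E\to\infty$.

\emph{Step 2: a minimal subspace.} Let $\Wcal\subset\KK^R$ be a subspace of least dimension $N\ge1$ that contains $x$ for infinitely many $\rho$, and keep only these $\rho$. If a form $\sum l_iX_i$ vanishes on $\Wcal$, then \eqref{arch} and $|\xi|/E\to\infty$ force $\sum l_i=0$. Hence $(1,\dots,1)\in\Wcal$. In particular, no coordinate form $X_i$ vanishes on $\Wcal$.

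\emph{Step 3: choice of forms on $\Wcal$.} At the infinite places take $X_1$ and $N-1$ independent differences $X_i-X_1$. By \eqref{arch}, they contribute at most
\[
C|\xi|^{2k}E^{2nR}\le C\tau^{-2k}E^{4nR}\le Cb^{(1-\varepsilon)n\rho+\varepsilon n\rho/5}.
\]
At the primes in $S^-$ take the basis $\{X_i\}_{i\in A^-}$ selected greedily from the left. At the primes in $S^+$ take the basis $\{X_i\}_{i\in A^+}$ selected greedily from the right. Then
\[
\sum_{i\in A^+}t_i^+-\sum_{i\in A^-}t_i^-=\sum_{t\ge0}\Big(\operatorname{rank}\{X_i:t_i^+>t\}+\operatorname{rank}\{X_i:t_i^-\le t\}-N\Big),
\]
where ranks are taken on $\Wcal$. The two families together contain every $X_i$, so each summand is nonnegative. If $t_i^-\le t<t_i^+$ for some $i$, they share the nonzero form $X_i$, so the summand is at least $1$. The sum is thus at least $(1-\varepsilon/2)\rho-2R$.

By \eqref{finite}, the product of all the forms over all places in $S$ is at most $Cb^{-3\varepsilon n\rho/10}$. If $N=1$, every form equals $X_1$ on $\Wcal$, and this contradicts the product formula. If $N\ge2$, use $\{X_i\}_{i\in A^-}$ as coordinates on $\Wcal$. Since $\mathrm{Ht}(x)\le b^{C\rho}$, Theorem \ref{subspace} puts $x$ in a proper subspace of $\Wcal$ for infinitely many $\rho$. This contradicts minimality.
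\end{proof}

We record a consequence. Since $\Psi$ is onto, the set
\[
\mathcal B=\{\gamma:\ |\gamma|\le C\rho,\ |\Psi\gamma-x|\le C\tau\},\qquad x\in\CC^k,
\]
has volume $O(\tau^{2k}\rho^{2nR-2k})$. Tiling by the fundamental cell of the basis above gives
\begin{equation}\label{count}
\det\Lcal\cdot\#(\Lcal\cap\mathcal B)\le C\tau^{2k}\rho^{2nR-2k}.
\end{equation}
Likewise, if $g$ is supported in $\mathcal B$ and is $C$-Lipschitz for $\|\cdot\|_\tau$, then
\begin{equation}\label{riemann}
\det\Lcal\sum_{\gamma\in\Lcal}g(\gamma)=\int g+O\big(\tau^{2k}\rho^{2nR}b^{-\kappa_0\rho}\big).
\end{equation}

\subsection{Proof of Theorem \ref{llt}}\label{lltproof}

\begin{proof}
The indicator of a ball can be approximated from above and below by Lipschitz functions. It therefore suffices to prove, for a fixed compactly supported Lipschitz function $f$ on $\CC^k$ and uniformly in $x$, that
\begin{equation}\label{goal}
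\tau^{-2k}\,\EE f\Big(\frac{X_\rho-x}\tau\Big)=\rho^{-k}\Big(G(x/\sqrt\rho)\int f+o(1)\Big).
\end{equation}

Choose integers $D$, $M$, $B$, in this order, with
\[
\frac2{D+1}\le\frac\varepsilon4,\qquad\frac M{20\cdot2^D}\ge2D+2n(D+1),\qquad\frac{nM}B\le\frac\varepsilon4 .
\]
Cut $[0,\rho)$ into $(D+1)B$ \emph{blocks} whose lengths differ by at most $1$. Group them into intervals $J_0,\dots,J_D$ of $B$ consecutive blocks each. We use Propositions \ref{correlation} and \ref{basis} with $\vartheta=1/(2B(D+1))$.

Given a function $\nu_{a,I}$ on $\Lambda_I$ for each $a\le n$ and each block $I$, let
\[
\Tcal=\tau^{-2k}\sum_{(\gamma_{a,I})}\ \prod_{a,I}\nu_{a,I}(\gamma_{a,I})\ f\Big(\frac{\Psi\gamma-x}\tau\Big).
\]
The choice $\nu_{a,I}=\mu_I$ gives the left side of \eqref{goal}. Insert \eqref{decomp} and expand into a bounded number of terms. Call a term \emph{rough} if, for some pair $(a_0,j_0)$, at least $M$ of the factors $\nu_{a_0,I}$ with $I\subset J_{j_0}$ are residuals.

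\emph{Step 1: rough terms.} Let $\tilde\nu_{a,j}$ be $b^{|J_j|}$ times the convolution of the $\nu_{a,I}$ over $I\subset J_j$. With $\Lcal=\prod_j\Lambda_{J_j}^n$,
\begin{equation}\label{rough}
\Tcal=\tau^{-2k}b^{-n\rho}\sum_{\gamma\in\Lcal}\ \prod_{a,j}\tilde\nu_{a,j}(\gamma_{a,j})\ f\Big(\frac{\Psi\gamma-x}\tau\Big).
\end{equation}
Let $Y$ be the set given by Proposition \ref{correlation} for $\tilde\nu_{a_0,j_0}$, and let $j_1,\dots,j_D$ be the indices other than $j_0$. For $1\le i\le D$ and $y\in Y$ there is $\zeta_i(y)\in\Lcal$ such that
\begin{itemize}
\item its $(a_0,j_0)$ coordinate is $y$,
\item all its other coordinates $(a,j)$ with $j\in\{j_0,j_i\}$ vanish, and
\item $|\zeta_i(y)|\le C$ and $|\Psi\zeta_i(y)|\le C\tau b^{-\kappa_0\rho}$.
\end{itemize}
Indeed, Proposition \ref{basis} applies to the remaining $D-1$ intervals. Take the vector with $-y$ in one of their coordinates $(a_0,j)$ and zero elsewhere, and round it to their lattice.

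In \eqref{rough}, replace $\gamma$ by $\gamma+\sum_i\zeta_i(y_i)$ and average over $y\in Y^D$. This does not change $\Tcal$. The value of $f$ changes by $O(b^{-\kappa_0\rho})$. The factor with index $(a_0,j_0)$ becomes $\tilde\nu_{a_0,j_0}(\gamma_{a_0,j_0}+y_1+\dots+y_D)$. The other factors with $j=j_0$ do not depend on $y$, and those with $j=j_i$ do not depend on $y_i$. All factors are bounded.

Only points $\gamma$ in a set $\mathcal B$ as in \eqref{count} contribute. Proposition \ref{correlation}, applied for each of them, gives
\[
|\Tcal|\le C\rho^{2n(D+1)-2k}\big(\rho^{\,2D-M/(20\cdot2^D)}+b^{-\kappa_0\rho}\big)\le C\rho^{-2k}.
\]

\emph{Step 2: the other terms.} Whether a term is rough depends only on the positions of its residuals. In the sum of the other terms we may therefore recombine $\nu_I'+\nu_I''=\mu_I-\bar\mu_I$ and expand again. We obtain a linear combination of terms $\Tcal_{\mathcal S}$, with fixed coefficients whose sum is $1$. Here $\mathcal S$ is a set of at most $nM(D+1)$ pairs $(a,I)$, and $\Tcal_{\mathcal S}$ uses $\mu_I$ on $\mathcal S$ and $\bar\mu_I$ elsewhere. It remains to show that each $\Tcal_{\mathcal S}$ equals the right side of \eqref{goal}.

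Call a block \emph{free} if it occurs in no pair of $\mathcal S$. By the choice of $B$, the free blocks have total length at least $(1-\varepsilon/2)\rho$. Fix the variables of the other blocks. By \eqref{riemann}, the sum over the free variables may be replaced by the integral against the densities $\mu_I*\varphi_\ell$. The total error in $\Tcal_{\mathcal S}$ is exponentially small.

In the other blocks, $\bar\mu_I$ is the convolution of $\mu_I$ with a nonnegative measure of mass $1+o(1)$ supported in a disc of radius $\rho^{2/5}$. Hence
\begin{equation}\label{smoothed}
\Tcal_{\mathcal S}=(1+o(1))\,\tau^{-2k}\,\EE f\Big(\frac{X_\rho+\Xi-x}\tau\Big)+o(\rho^{-k}),
\end{equation}
where $\Xi$ is independent of $X_\rho$ and $|\Xi|\le C\rho^{2/5}$. One free block contributes to $\Xi$ an independent summand $\ell\sum_a\chi_a\psi_a$, where $\ell\ge\kappa\rho^{2/5}$ and the $\chi_a$ are independent with density $\varphi$.

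The sums $\sum_{t<\rho}w^t$ and $\sum_{t<\rho}w^{2t}$ are bounded. So the mean and covariance of $X_\rho/\sqrt\rho$ tend to those of $G$. By the central limit theorem, the characteristic function of $(X_\rho+\Xi)/\sqrt\rho$ tends pointwise to that of $G$. For $|\xi|\le\kappa\sqrt\rho$, the digits bound it by $\exp(-\kappa|\xi|^2)$. For $|\xi|>\kappa\sqrt\rho$, the smoothness of $\varphi$ bounds it by $C_A(\ell|\xi|/\sqrt\rho)^{-A}$ for every $A$. For large $A$ this has integral $O(\rho^k\ell^{-A})=o(1)$ over that range.

The convergence thus holds in $L^1$, and the density of $(X_\rho+\Xi)/\sqrt\rho$ tends to $G$ uniformly. With \eqref{smoothed}, this proves \eqref{goal}.
\end{proof}

\subsection{Encoding Efficiency}\label{encoder}

\begin{proposition}\label{algorithm}
In the setting of Theorem \ref{llt}, fix $C_0>0$ and let $\rho$ be large. Given $x\in\CC^k$ with $|x|\le C_0\sqrt\rho$, a randomized algorithm finds digits with $|X_\rho-x|\le2\tau$ in expected time polynomial in $\rho$.
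\end{proposition}

\begin{proof}
Let $\Lcal=\Lambda_{[0,\rho)}^n$. Call $\gamma\in\Lcal$ \emph{good} if each $\gamma_a$ is a digit sum and $|\Psi\gamma-x|\le\tau$. Since $G$ is positive, Theorem \ref{llt} and Lemma \ref{residues}(i) provide at least $\kappa b^{n\rho}\tau^{2k}\rho^{-k}$ good points.

Give $\CC^n$ the Euclidean norm $(|\gamma|^2/\rho^2+|\Psi\gamma|^2/\tau^2)^{1/2}$. The good points lie in a ball of radius $C$ around the least-norm solution of $\Psi\gamma=x$. Compute a basis of $\Lcal$ from the generators $w^t$, and reduce it by the LLL algorithm \cite{LLL}. The dimension is fixed, so the reduced basis has bounded orthogonality defect. By Proposition \ref{basis} its vectors have length $O(1)$. Consequently, the coordinates of all lattice points in the ball lie in an explicit integer box with $O(b^{n\rho}\tau^{2k}\rho^{2n-2k})$ elements.

Draw a point $\gamma$ uniformly from this box. Write each $\gamma_a$ as $e(w)$ and run \eqref{step} from $p=0$. By Lemma \ref{residues}(i), $\gamma_a$ is a digit sum exactly when the final carry is $0$, and in that case the run produces its digits. Accept if this happens for all $a$ and if $|\Psi\gamma-x|$, computed to within $\tau/2$, is at most $3\tau/2$. Otherwise draw again.

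Good points are always accepted, so the expected number of trials is $O(\rho^{2n-k})$. All integers have polynomial length. The norm and the initial basis have condition number $b^{O(\rho)}$, so real numbers are needed only to $O(\rho)$ binary places.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{mainproof}

\begin{proof}
Put $b=2L$, $w=e^{2\pi\imath\theta}$ and $z_s=e^{2\pi\imath(\lambda_s+\theta)/\eta}$. Then \eqref{minpoly} holds, and $z_1,\dots,z_k$ are distinct roots of $Y^\eta-w$. For $s\ne s'$, the sum of $(z_s\bar z_{s'})^j$ over $\eta$ consecutive values of $j$ vanishes. Since $\phi_j=\sum_s\alpha_sz_s^jv_s$, we obtain
\begin{equation}\label{dual}
\Phi^\ast\Phi=m\sum_s|\alpha_s|^2v_sv_s^\ast,\qquad
\Phi^\dagger q=\sum_s\frac1{m\bar\alpha_s}\Big(\sum_jq_jz_s^j\Big)v_s .
\end{equation}
This proves (a).

\emph{The number field.} As $c$ is odd, $4b^2-c^2\equiv3\pmod4$ is not a square, so $\imath\notin\KK_0$. Suppose that $w=\zeta^p$ with $\zeta\in\KK_0(\imath)$ and a prime $p\mid\eta$. If $p$ is odd, taking norms shows that $w^2$ is a $p$-th power in $\KK_0$. If $p=2$, then $\zeta$ lies in $\KK_0$ or in $\imath\KK_0$, so $w$ or $-w$ is a square in $\KK_0$. In both cases the denominator ideal of $w$ is a $p$-th power. Its norm is $b$, contrary to the hypothesis.

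By Capelli's criterion \cite[Chapter VI, Theorem 9.1]{Lan}, over a field containing $\imath$ the polynomial $Y^\eta-w$ is irreducible when $w$ is not a $p$-th power for any prime $p\mid\eta$. Hence $\KK=\QQ(\imath,z_1)$ has degree $n=2\eta$ over $\KK_0$, with basis $\{z_1^a,\imath z_1^a\}_{0\le a<\eta}$. For $s\le k$, let $\sigma_s$ fix $\imath$ and send $z_1$ to $z_s$. Because $z_s^{t\eta+a}=w^tz_s^a$, we have for every $\rho'$
\begin{equation}\label{identify}
X_{\rho'}=\Big(\sum_{j<\eta\rho'}(d_j+\imath d_j')z_s^j\Big)_{s=1}^k,
\end{equation}
where the $d_j$ and $d_j'$ are digits.

\emph{Coarse approximation.} Let $\|x\|_2\le1$, and put $y_s=m\bar\alpha_s\langle x,v_s\rangle/\delta$. By \eqref{dual}, we want $\sum_j(q_j/\delta)z_s^j$ to be close to $y_s$ for each $s$. Let $\rho''=\lceil\varepsilon_0\rho\rceil$ and $\rho'=\rho-\rho''$. For $\eta\rho'\le j<m$ put
\[
f_j=\frac1{\eta\rho''}\sum_sy_s\bar z_s^{\,j}.
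\]
Then $\sum_jf_jz_s^j=y_s$. By the Cauchy--Schwarz inequality, $|f_j|\le\rho/(\rho''\delta)\le L-\frac12$.

Round the real and imaginary parts of the $f_j$, one at a time, to a neighboring element of $\mathscr A_0/\delta$. Each time, round up or down so that the new error vector in $\CC^k$ has nonpositive real inner product with the accumulated one. The squared error grows by at most $k$ per step. This defines $q_j$ for $j\ge\eta\rho'$ and leaves an error of at most $\sqrt{2km}$.

\emph{Fine approximation.} For $j<\eta\rho'$ write $q_j/\delta=d_j+\imath d_j'-(L-\frac12)(1+\imath)$. The constant contributes $O(1)$ to each sum, since $z_s\ne1$. By \eqref{identify}, it remains to bring $X_{\rho'}$ close to a point of norm $O(\sqrt{\rho'})$.

Choose $0<\varepsilon'<1$ with $(1-\varepsilon')(1-\varepsilon_0)>1-\varepsilon$. Proposition \ref{algorithm} reaches that point to within $2\tau$, where $\tau=b^{-(1-\varepsilon')\eta\rho'/k}$. By \eqref{dual}, for large $\rho$,
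\[
\|x-\Phi^\dagger q\|_2\le\frac{2\delta\tau}{m\sqrt{C_{\phi_0}}}\le(2L)^{-(1-\varepsilon)m/k}.
\]
This proves (b) and (c). Statement (d) follows from (b) and \eqref{entropy}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFS} S. Akiyama, C. Frougny, and J. Sakarovitch, \emph{Powers of rationals modulo 1 and rational base number systems}, Israel J. Math. 168 (2008), 53--91.

\bibitem{Bar} D. A. Barrington, \emph{Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$}, J. Comput. System Sci. 38 (1989), 150--164.

\bibitem{BPY} J. J. Benedetto, A. M. Powell, and \"O. Y{\i}lmaz, \emph{Sigma-Delta quantization and finite frames}, IEEE Trans. Inform. Theory 52 (2006), 1990--2005.

\bibitem{BPY2} J. J. Benedetto, A. M. Powell, and \"O. Y{\i}lmaz, \emph{Second-order Sigma-Delta quantization of finite frame expansions}, Appl. Comput. Harmon. Anal. 20 (2006), 126--148.

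\bibitem{Bil} Yu. F. Bilu, \emph{The many faces of the Subspace Theorem}, S\'eminaire Bourbaki, arXiv:0907.2098.

\bibitem{BPA} B. G. Bodmann, V. I. Paulsen, and S. A. Abdulbaki, \emph{Smooth frame-path termination for higher order sigma-delta quantization}, J. Fourier Anal. Appl. 13 (2007), 285--307.

\bibitem{BV} D. Bosio and F. Vivaldi, \emph{Round-off errors and $p$-adic numbers}, Nonlinearity 13 (2000), 309--322.

\bibitem{CD} A. R. Calderbank and I. Daubechies, \emph{The pros and cons of democracy}, IEEE Trans. Inform. Theory 48 (2002), 1721--1725.

\bibitem{Can} J. C. Candy, \emph{Decimation for sigma delta modulation}, IEEE Trans. Commun. 34 (1986), 72--76.

\bibitem{Cas} J. W. S. Cassels, \emph{An Introduction to the Geometry of Numbers}, Springer, 1959.

\bibitem{CG1} E. Chou and C. S. G\"unt\"urk, \emph{Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements}, Constr. Approx. 44 (2016), 1--22.

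\bibitem{CG2} E. Chou and C. S. G\"unt\"urk, \emph{Distributed noise-shaping quantization: II. Classical frames}, Excursions in Harmonic Analysis, vol. 5, Birkh\"auser, 2017.

\bibitem{DD} I. Daubechies and R. DeVore, \emph{Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order}, Ann. of Math. 158 (2003), 679--710.

\bibitem{DS} I. Daubechies and R. Saab, \emph{A deterministic analysis of decimation for sigma-delta quantization of bandlimited functions}, arXiv:1506.00179.

\bibitem{DGK} P. Deift, C. S. G\"unt\"urk, and F. Krahmer, \emph{An optimal family of exponentially accurate one-bit Sigma-Delta quantization schemes}, Comm. Pure Appl. Math. 64 (2011), 883--919.

\bibitem{DH} R. Drogin and F. Hern\'andez, \emph{Local limit theorems for random isometries of the plane}, arXiv:2601.16295.

\bibitem{FW} G. Faltings and G. W\"ustholz, \emph{Diophantine approximations on projective spaces}, Invent. Math. 116 (1994), 109--138.

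\bibitem{Gow} W. T. Gowers, \emph{A new proof of Szemer\'edi's theorem}, Geom. Funct. Anal. 11 (2001), 465--588.

\bibitem{Gun} C. S. G\"unt\"urk, \emph{One-bit sigma-delta quantization with exponential accuracy}, Comm. Pure Appl. Math. 56 (2003), 1608--1630.

\bibitem{IS} M. Iwen and R. Saab, \emph{Near-optimal encoding for sigma-delta quantization of finite frame expansions}, arXiv:1307.2136.

\bibitem{Kon} J. Konieczny, \emph{Gowers norms for the Thue--Morse and Rudin--Shapiro sequences}, Ann. Inst. Fourier 69 (2019), 1897--1913.

\bibitem{KSW} F. Krahmer, R. Saab, and R. Ward, \emph{Root-exponential accuracy for coarse quantization of finite frame expansions}, IEEE Trans. Inform. Theory 58 (2012), 1069--1079.

\bibitem{KW} F. Krahmer and R. Ward, \emph{Lower bounds for the error decay incurred by coarse quantization schemes}, Appl. Comput. Harmon. Anal. 32 (2012), 131--138.

\bibitem{LPY} M. Lammers, A. M. Powell, and \"O. Y{\i}lmaz, \emph{Alternative dual frames for digital-to-analog conversion in sigma-delta quantization}, Adv. Comput. Math. 32 (2010), 73--102.

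\bibitem{Lan} S. Lang, \emph{Algebra}, revised third edition, Springer, 2002.

\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, Jr., and L. Lov\'asz, \emph{Factoring polynomials with rational coefficients}, Math. Ann. 261 (1982), 515--534.

\bibitem{Lin1} K.-C. Lin, \emph{Analysis of decimation on finite frames with Sigma-Delta quantization}, arXiv:1803.02921.

\bibitem{Lin2} K.-C. Lin, \emph{Adapted decimation on finite frames for arbitrary orders of Sigma-Delta quantization}, arXiv:1902.05976.

\bibitem{Lue} G. S. Lueker, \emph{Exponentially small bounds on the expected optimum of the partition and subset sum problems}, Random Structures Algorithms 12 (1998), 51--62.

\bibitem{Mah} K. Mahler, \emph{On the fractional parts of the powers of a rational number II}, Mathematika 4 (1957), 122--124.

\bibitem{Spi} L. Spiegelhofer, \emph{The level of distribution of the Thue--Morse sequence}, arXiv:1803.01689.

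\end{thebibliography}

\end{document}
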